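# Message-Passing Does Not Amplify the Graph Coarsening Error

Claude

*Autonomous unpublished manuscript*

The Restricted Spectral Approximation (RSA) constant $\epsilon$ of a graph coarsening measures the error made by reducing a smooth signal and lifting it back. Joly and Keriven showed that it also controls message-passing with the coarse propagation matrix $QSQ^+$, up to a factor that depends on the graph and may grow exponentially with the number of steps. We ask how much of this amplification really occurs.

We prove that there is none: for lazy propagation, the error after any number of steps is at most $\epsilon$, on every graph and for every coarsening that preserves the kernel of the Laplacian. For the GCN matrix and low-frequency signals, it is at most $3\epsilon$. By changing only the reduction of the input features, we then reach the smallest worst-case error allowed by the lifting, exactly when this error is at most $3/5$ and within a factor $1.27$ otherwise. Making the same change inside the propagation matrix is harmful: the RSA-optimal reduction then amplifies the error by order $\sqrt k$ after $k$ steps.

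## 1 Introduction

Graph coarsening replaces a large graph by a smaller one whose nodes are groups of original nodes [1]. A common use is to train a Graph Neural Network (GNN) on the small graph and lift its predictions back [2, 3]. This requires that propagation on the small graph stays close to propagation on the large one.

**Message-Passing on coarsened graphs.** Let $S$ be the propagation matrix, $L$ the Laplacian, $Q$ the coarsening matrix and $\Pi=Q^+Q$. Joly and Keriven [3] introduced the coarse propagation matrix $S_c^{\rm MP}=QSQ^+$. For signals $x$ in a preserved subspace with RSA constant $\epsilon$, their analysis gives

$$
\|S^kx-Q^+(S_c^{\rm MP})^kQx\|_L\le \epsilon\,\|x\|_L\,(C_S+C_\Pi)\sum_{l=1}^k\bar C_\Pi^{\,k-l}C_S^{\,l-1}, \tag{1}
$$

where $C_S$, $C_\Pi$ and $\bar C_\Pi$ are the operator norms of $S$, $\Pi S$ and $\Pi S\Pi$ for $\|\cdot\|_L$. The last two admit no graph-independent bound.

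**Amplification.** The lifted coarse signal is $(\Pi S\Pi)^kx$. It is projected at every step, whereas $\epsilon$ is the cost of a single projection. This suggests a simple question: **how much worse is it to coarsen at every step than to coarsen once?** A second question comes from [4], where $Q$ is replaced by other reduction matrices to lower the RSA constant, with only a partial benefit for GNNs: **does a better reduction remain better after $k$ steps?**

**Contribution.** We answer both questions for $L=I-S$.

- **There is no amplification** (Thm. 1). If $S\succeq0$, the whole factor after $\epsilon\|x\|_L$ in (1) can be replaced by $1$, which is sharp at every depth. If $S$ is nonnegative only on the preserved subspace, it can be replaced by $3$.
- **The best possible error is attained** (Thm. 2). Let $\epsilon_*$ be the smallest RSA constant among all reductions for a given lifting. It can be arbitrarily smaller than $\epsilon$. Reducing the features optimally and propagating with $S_c^{\rm MP}$ gives a worst-case error over all depths of exactly $\epsilon_*$, when $S\succeq0$ and $\epsilon_*\le3/5$.
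- **The propagation matrix matters** (Thm. 3). If the optimal reduction is also used to build the propagation matrix, the worst-case amplification is $\Theta(\sqrt k)$. Among reductions that depend only on the partition, $Q$ is essentially the only one with a depth-uniform guarantee.

**Related Work.** The RSA is due to Loukas [1]. To our knowledge, (1) is the best available multi-step bound in terms of it, and the one-step guarantees of the recent CoRe-GNN [5] still involve constants like $C_\Pi$. Huang et al. [2] analyze APPNP on coarsened graphs, and the effect of depth is studied empirically in [6]. The transferability bounds of Levie et al. [7] cover coarsening in the Euclidean norm. They scale with the Lipschitz constant of the filter, which is $k$ for $S^k$, and with the square root of the number of preserved frequencies.

Propagation by $S_c^{\rm MP}$ is a Galerkin scheme for a discrete heat equation. From that literature we borrow the Ritz projection and Wheeler's error splitting [8, 9]. Our Lemma 4 is a simultaneous approximation result in the spirit of [10]. The parabolic quasi-optimality results of [11, 12] allow general data, but they use time-integrated norms and require stability of the $L^2$ projection, that is, a bound on $\|\Pi\|_L$. Our bounds concern invariant subspaces, hold at each time, and need neither this stability nor a spectral gap.

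The other tools are classical: Schur multipliers of divided differences [13], radial positive definite functions [14, 15], and time-scale separation [16].

**Outline.** Sec. 2 fixes the setting and Sec. 3 states the results. Sec. 4 works out two examples. Complete proofs are in App. A.

**Notations.** For a positive semi-definite (p.s.d.) matrix $M$, we write $\langle x,y\rangle_M=x^\top My$ and $\|x\|_M^2=\langle x,x\rangle_M$. Without subscript, these are Euclidean. The pseudo-inverse of $M$ is $M^+$, and $1_n$ is the all-ones vector. The divided difference of a function $g$ is $g[\mu,\lambda]=\frac{g(\mu)-g(\lambda)}{\mu-\lambda}$, with $g[\lambda,\lambda]=g'(\lambda)$.

## 2 Background on Graph Coarsening

We follow [3]. The propagation matrix $S\in\mathbb R^{N\times N}$ is symmetric with $-I\preceq S\preceq I$, and the Laplacian is

$$L=(1+\delta)I-S,\qquad \delta\ge0 .$$

Our main case is $\delta=0$. We allow $\delta>0$ in Thm. 1 because it is used in the experiments of [3]. The standard example is the GCN matrix $S=\hat D^{-1/2}(A+I)\hat D^{-1/2}$, where $\hat D$ contains the degrees of $A+I$. We call $S$ **lazy** if $S\succeq0$. When $\delta=0$, replacing $S$ by $(I+S)/2$ makes it lazy without changing any RSA constant.

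**Coarsening matrix.** A coarsening is a matrix $Q\in\mathbb R^{n\times N}$ of rank $n$. Its **lifting** is $U=Q^+$, and $\Pi=UQ$ is the orthogonal projector onto $V=\mathrm{range}(U)$. The coarsening is **uniform** if $Q$ averages over the blocks of a partition, in which case $U$ is binary. Our upper bounds do not need a partition. The proposal of [3] is $S_c^{\rm MP}=QSU$.

We fix a subspace $\mathcal R\not\subset\ker L$, and make throughout the two assumptions of [3].

**Assumption 1.** $\Pi$ maps $\ker L$ into itself.

**Assumption 2.** $S$ maps $\mathcal R$ into itself.

For the GCN matrix of a connected graph with $\delta=0$, Assumption 1 holds for every partition if the nonzero entries $Q_{ai}$ of each row are proportional to $\hat D_{ii}^{1/2}$.

**Restricted Spectral Approximation.** As in [4], we allow signals to be reduced by any matrix $P\in\mathbb R^{n\times N}$.

**Definition 1.** The error at depth $k$ of a reduction $P$ and a coarse propagation matrix $S_c$ is

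$$
E_k(P,S_c)=\sup_{x\in\mathcal R,\ \|x\|_L=1}\|S^kx-US_c^kPx\|_L .
$$

The RSA constant $\epsilon_P$ is the error at depth $0$. We write $\epsilon=\epsilon_Q$.

The smallest RSA constant is that of the least-squares reduction

$$
P_*=(U^\top LU)^+U^\top L,\qquad 
\epsilon_*:=\epsilon_{P_*}=\sup_{x\in\mathcal R,\ \|x\|_L=1}\ \min_{y\in V}\|x-y\|_L\le\min(1,\epsilon).
$$

In finite element terms, $UP_*$ is the Ritz projection. Choosing the reduction to minimize the RSA was proposed in [4].

## 3 Message-Passing at any depth

### 3.1 No amplification

**Theorem 1.** *For every $k\ge0$:*

*i) if $S$ is lazy, then $E_k(Q,S_c^{\rm MP})\le(1+k\delta)\,\epsilon$;*

*ii) if the eigenvalues of $S$ on $\mathcal R$ are nonnegative, then $E_k(Q,S_c^{\rm MP})\le(3+k\delta)\,\epsilon$.*

*In particular, for lazy $S$ and $L=I-S$, we have $\ \sup_{k\ge0}E_k(Q,S_c^{\rm MP})=\epsilon$.*

*Sketch of proof.* For a filter $f$, the error operator is exactly the RSA error operator, multiplied entrywise in suitable bases by the divided differences of $g(\lambda)=\lambda f(\lambda)$. When $f(0)=1$, this multiplication is a contraction if $g'$ is positive definite on $\mathbb R$. Because of the factor $\lambda$, this amounts to $f$ being a radial positive definite function on $\mathbb R^3$. Askey's functions $(1-\lambda)_+^k$ have this property for $k\ge2$, and the case $k=1$ is checked directly. See App. A.2. ∎

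The same argument covers other filters, with no laziness condition.

**Proposition 1.** *Let $f(\lambda)=\int_0^\infty\frac{\sin\xi\lambda}{\xi\lambda}\,d\nu(\xi)$ for a probability measure $\nu$. Then, for all $x\in\mathcal R$,*

$$\|f(L)x-Uf(QLU)Qx\|_L\le\epsilon\|x\|_L .$$

By Schoenberg's theorem [14], these are the continuous radial positive definite functions on $\mathbb R^3$ with $f(0)=1$. The density $\frac{4\xi^2}{\pi(1+\xi^2)^2}$ gives $f(\lambda)=e^{-\lambda}$. Scaling and mixing then give all heat kernels $e^{-\tau\lambda}$ and all personalized PageRank filters $(1+\tau\lambda)^{-1}$.

**The role of $\delta$.** For the values $\delta=10^{-3}$ and $k=6$ used in [3], the term $k\delta$ is negligible. However, some growth in $k$ is unavoidable when $\delta>0$, because Assumption 1 is then void.

To see this, take the GCN matrix of a connected graph, and suppose that $u=\hat D^{1/2}1_N$ lies in $\mathcal R$ but not in $V$. Then $S^ku=u$, while $\Pi S\Pi$ has spectral radius less than $1$. Hence $\liminf_kE_k\ge1$, however small $\epsilon$ is. The degree weights of Sec. 2 remove this effect.

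### 3.2 Reaching the best possible error

From now on $\delta=0$. Any method that outputs a lifted signal faces the following limit.

**Proposition 2.** *Suppose that the smallest eigenvalue $s_{\min}$ of $S$ on $\mathcal R$ is nonnegative. For every $k\ge0$ and every map $\Psi:\mathcal R\to\mathbb R^n$, linear or not,*

$$\sup_{x\in\mathcal R,\ \|x\|_L=1}\|S^kx-U\Psi(x)\|_L\ge s_{\min}^k\,\epsilon_* .$$

Thm. 1 does not reach this limit, since we can have $\epsilon\to\infty$ while $\epsilon_*\to0$ (Sec. 4). We therefore **reduce the features with $P_*$ and keep $S_c^{\rm MP}$ for propagation**. The extra cost is one linear system in the coarse Laplacian $U^\top LU$ per feature, solved before training.

**Theorem 2.** *Let $\mathcal R$ be spanned by the first $K$ eigenvectors of $L$, ordered by increasing eigenvalue.*

*i) If $S$ is lazy and $\epsilon_*\le3/5$, then*

$$\sup_{k\ge0}E_k(P_*,S_c^{\rm MP})=\epsilon_* .$$

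*ii) If $S$ is lazy, this supremum is always at most $1.27\,\epsilon_*$.*

*iii) If the eigenvalues of $S$ on $\mathcal R$ are nonnegative, it is at most $6\,\epsilon_*$.*

*Moreover, every reduction $P$ satisfies $E_k(P,S_c^{\rm MP})\le E_k(P_*,S_c^{\rm MP})+\epsilon_P$.*

*Sketch of proof.* The squared error is a sum of two terms. The first is the squared distance from $S^kx$ to $V$, which is at most $\epsilon_*^2\|S^kx\|_L^2$. In case i), we bound the second by $\epsilon_*^2$ times the dissipated energy $\|x\|_L^2-\|S^kx\|_L^2$. The two bounds add up to $\epsilon_*^2\|x\|_L^2$. See App. A.3. ∎

In case i), no method with the same lifting has a smaller worst-case error over all depths. At a given depth $k$, none improves on this scheme by more than a factor $s_{\min}^k$. Also, since $\epsilon_*\le\epsilon_P$, every reduction $P$ enjoys the depth-uniform bound $2.27\,\epsilon_P$ in the lazy case, as long as it is applied only to the features.

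### 3.3 Other propagation matrices

Given a reduction $P$, the natural analogue of $S_c^{\rm MP}$ is $PSU$ [4, 5]. It behaves very differently.

**Theorem 3.**

*i) For every $k$, we have $E_k(P_*,P_*SU)\le\sqrt{k+1}\;\epsilon_*$. Conversely, for every $k\ge10$, there is a graph on $2k$ nodes and a uniform coarsening with*

$$\epsilon_*\le\sqrt{2/k}\qquad\text{and}\qquad E_k(P_*,P_*SU)\ge0.6 .$$

*ii) Fix a uniform coarsening $Q$ with $n\ge2$, and a matrix $P$ with $PU=I_n$. Unless $P=Q+1_nw^\top$ for some vector $w$, there is a sequence of connected weighted graphs on the same $N$ nodes along which $\epsilon_P\to0$, while $\sup_kE_k(P,PSU)$ stays bounded away from $0$.*

*In both constructions, $S$ is a lazy doubly stochastic matrix and $\mathcal R$ is spanned by the first $n$ eigenvectors of $L$.*

The exception in ii) is only apparent. For doubly stochastic $S$, such a $P$ changes the outputs by constant vectors, which $\|\cdot\|_L$ ignores.

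The theorem gives one mechanism by which a lower RSA constant can fail to improve a GNN, as observed in [4].

### 3.4 GNN training on the coarsened graph

Consider the SGC model [17] with features $X\in\mathbb R^{N\times d}$ whose columns lie in $\mathcal R$, and a parameter $\theta$ in a compact set $\Theta\subset\mathbb R^d$. As in [3], let the loss satisfy $|J(x)-J(x')|\le C_J\|x-x'\|_L$. Define

$$R(\theta)=J(S^kX\theta),\qquad R_c(\theta)=J\big(U(S_c^{\rm MP})^kPX\theta\big).$$

**Corollary 1.** *Let $S$ be lazy, and let $\theta_c$ minimize $R_c$. With $P=Q$, at every depth $k$,*

$$R(\theta_c)-\min_\Theta R\le2\,C_J\,\epsilon\,\max_{\theta\in\Theta}\|X\theta\|_L .$$

*With $P=P_*$ and $\mathcal R$ as in Thm. 2, $\epsilon$ can be replaced by $1.27\,\epsilon_*$, and by $\epsilon_*$ if $\epsilon_*\le3/5$.*

*Proof.* The excess risk is at most $2\max_\Theta|R-R_c|$, and $|R(\theta)-R_c(\theta)|\le C_JE_k(P,S_c^{\rm MP})\|X\theta\|_L$. ∎

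If $S$ is nonnegative only on $\mathcal R$, the same holds with $3\epsilon$ and $6\epsilon_*$.

## 4 Examples

In both examples, $L$ is a multiple of the combinatorial Laplacian $\mathcal L$. Then $S=I-L$ is the normalized adjacency matrix of the graph made regular by self-loops. The coarsening is uniform, and $\mathcal R$ is spanned by $1_N$ and the second eigenvector $u$.

**Path graph.** Take the path on $N$ nodes with $L=\mathcal L/8$, so that $S\succeq I/2$. The increment of $u$ along edge $i$ is proportional to $\sin(\pi i/N)$, and the squares of these sines sum to $N/2$. Contract $\ell$ consecutive edges in the middle half of the path.

The best approximation of $u$ in $V$ keeps all other increments, so $\epsilon_*^2\le2\ell/N$. On the other hand, $u-\Pi u$ vanishes outside the contracted block, and its two end values in the block differ by the sum of the contracted increments. The two edges leaving the block therefore give $\epsilon^2\ge\ell^2/(2N)$.

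With $\ell=\lfloor N^{2/3}\rfloor$, we get $\epsilon_*\to0$ and $\epsilon\to\infty$. Each coarse step divides $\|\cdot\|_L$ by at most $2$, so $E_k(Q,S_c^{\rm MP})\ge2^{-k}(\epsilon-1)-1$ diverges for each fixed $k$. By Thm. 2, $E_k(P_*,S_c^{\rm MP})$ tends to $0$ uniformly in $k$.

**Barbell graph.** Join two cliques of size $m\ge10$ by one edge $\{a,b\}$, merge each clique into a super-node, and let $L=\mathcal L/(m+2)$. Let $v$ be the unit vector equal to $\pm1/\sqrt{2m}$ on the two cliques, positive at $a$, and let $z=(e_a-e_b)/\sqrt2$. Then

$$\mathcal L=m(I-\Pi)+2zz^\top,\qquad \Pi z=v/\sqrt m .$$

On the invariant plane $\mathrm{span}(v,z)$, the eigenvalues $\lambda_\pm$ of $\mathcal L$ have sum $m+2$ and product $2$, and $\lambda_-\le\|v\|^2_{\mathcal L}=2/m$. The other eigenvalues are $0$ and $m$. Hence $S$ is lazy and $u$ has eigenvalue $\lambda_-$.

Let $\beta^2=\frac{2/m-\lambda_-}{\lambda_+-\lambda_-}$ be the squared sine of the Euclidean angle between $u$ and $v$. Then

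$$
\epsilon_*^2=\frac{\beta^2\lambda_+}{2/m}=\frac{2-\lambda_-}{m+2-2\lambda_-}\le\frac2m,
\qquad
\epsilon^2=\frac{\beta^2(m+2-2/m)}{\lambda_-}\le\Big(1+\frac2m\Big)\epsilon_*^2 .
$$

By Prop. 2 and Thm. 1, $E_k(Q,S_c^{\rm MP})/\epsilon\to1$ as $m\to\infty$. **The constant $1$ is thus sharp at every depth.**

Next, we have $\mathcal Lv=2z/\sqrt m$. Modulo constants, this gives $UP_*\mathcal Lv=\frac{\|\mathcal Lv\|^2}{\|v\|_{\mathcal L}^2}\,v=2v$. So $P_*SU$ damps the difference between the cliques by $1-\frac2{m+2}$ per step, while the true factor is $1-\frac{\lambda_-}{m+2}\ge1-\frac2{m^2}$. Comparing the norms of the two outputs for $x=u$ and $k=m$,

$$
E_m(P_*,P_*SU)\ge1-\frac2m-\Big(1+\frac2m\Big)^{-m}\ge0.8-1.2^{-10}>0.6 . \tag{2}
$$

In effect, $P_*$ reads each clique at the endpoint of the bridge, so $P_*SU$ mixes the cliques about $m$ times too fast.

## 5 Conclusion

For lazy propagation with $S_c^{\rm MP}$, coarsening at every step costs no more, in the worst case, than coarsening once. The two uses of the reduction matrix call for different choices: features should be reduced to minimize the RSA, while the propagation matrix should be built from the pseudo-inverse of the lifting.

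Our results concern linear propagation and the semi-norm $\|\cdot\|_L$, and we have not tested the resulting scheme on data. We do not claim that the constants $3$ and $6$ are optimal, and we do not know whether the condition $\epsilon_*\le3/5$ can be removed from Thm. 2 i).

## A Proofs

### A.1 Preliminaries

**Removing the kernel.** The symmetric matrices $S$ and $\Pi$ preserve $\ker L$, hence also its orthogonal complement. Both $V$ and $\mathcal R$ split along this decomposition, and $\|\cdot\|_L$ ignores the component in $\ker L$. Moreover, $P_*$ vanishes on $\ker L$. Modulo $\ker L$, the map $UP_*$ is the $L$-orthogonal projector $W$ onto $V$. In all upper bounds we may therefore work on $(\ker L)^\perp$ and **assume $L\succ0$**.

Let $T=\Pi S|_V$ and $B=\Pi L|_V=(1+\delta)I-T$. These are commuting symmetric operators on $V$, and $\|y\|_L=\|B^{1/2}y\|$ for $y\in V$. Hence $T$ is also self-adjoint for $\langle\cdot,\cdot\rangle_L$. Its spectrum lies in $[-1,1]$, and in $[0,1]$ if $S$ is lazy. Finally, $U(S_c^{\rm MP})^k=T^kU$.

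**Schur multipliers.** Let $M_1,M_2$ be self-adjoint operators on two Euclidean spaces, with spectral projectors $F^1_t$ and $F^2_s$. For a linear map $Z$ from the second space to the first, and a kernel $\varphi(t,s)$, set

$$\varphi\circ Z=\sum_{t,s}\varphi(t,s)\,F^1_tZF^2_s .$$

For instance, $(t^is^j)\circ Z=M_1^iZM_2^j$.

For $\varphi$ defined on $I_1\times I_2$, let $\|\varphi\|_{\rm m}$ be the supremum of $\|\varphi\circ Z\|/\|Z\|$ over all $Z\neq0$ and all $M_1,M_2$ with spectra in $I_1,I_2$. This norm is subadditive and submultiplicative. If $I_1$ is split into two parts, then $\|\varphi\|_{\rm m}^2$ is at most the sum of the squared norms of the two restrictions, by orthogonality of the $F^1_t$.

The next two lemmas are standard, see [13].

**Lemma 1.** *Suppose that $\varphi(t,s)=\langle a(t),b(s)\rangle$ in some Hilbert space, with $\|a(t)\|\le1$. Then*

$$\|(\varphi\circ Z)x\|^2\le\|Z\|^2\sum_s\|b(s)\|^2\|F^2_sx\|^2 .$$

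*In particular, any factorization gives $\|\varphi\|_{\rm m}\le\sup\|a\|\,\sup\|b\|$.*

*Proof.* In orthonormal coordinates, $\varphi\circ Z=\sum_ia_i(M_1)Zb_i(M_2)$. Hence

$$|\langle y,(\varphi\circ Z)x\rangle|\le\|Z\|\Big(\sum_i\|a_i(M_1)y\|^2\Big)^{1/2}\Big(\sum_i\|b_i(M_2)x\|^2\Big)^{1/2}.$$

The first sum is at most $\|y\|^2$, and the second is the one in the statement. ∎

**Lemma 2.** *If $g'(\lambda)=\int\cos(\xi\lambda)\,d\nu(\xi)$ for a probability measure $\nu$, then $g[\mu,\lambda]=\langle a(\mu),b(\lambda)\rangle$ with unit vectors.*

*Proof.* We have $g[\mu,\lambda]=\int_0^1\!\int\cos\big(\xi r\mu+\xi(1-r)\lambda\big)\,d\nu(\xi)\,dr$. In $L^2(d\nu\,dr;\mathbb R^2)$, take

$$a(\mu)=(\cos\xi r\mu,\ \sin\xi r\mu),\qquad b(\lambda)=\big(\cos\xi(1-r)\lambda,\ -\sin\xi(1-r)\lambda\big).\qquad∎$$

The kernels relevant to $k$ steps of message-passing are

$$
h_k(t,s)=\sum_{j=0}^{k-1}t^{k-1-j}s^j,\qquad 
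\kappa_k(t,s)=s^k-(1-t)h_k(t,s)=t^k-(1-s)h_k(t,s). \tag{3}
$$

The two expressions for $\kappa_k$ agree because $(t-s)h_k=t^k-s^k$.

**Lemma 3.** *Let $k\ge0$.*

*i) On $[0,1]^2$, we have $\kappa_k(t,s)=\langle a(t),b(s)\rangle$ with $\|a(t)\|\le1$ and $\|b(s)\|\le1$.*

*ii) On $[-1,1]\times[0,1]$, we have $\|\kappa_k\|_{\rm m}\le3$.*

*Proof.* i) We have $\kappa_0=1$. For $\kappa_1=t+s-1$, take $a(t)=(1,2t-1)/\sqrt2$ and $b(s)=(2s-1,1)/\sqrt2$.

For $k\ge2$, let $g_k(\lambda)=\lambda(1-|\lambda|)_+^k$. This function is odd and $C^1$, with $g_k'(0)=1$ and $\kappa_k(t,s)=g_k[1-t,1-s]$. By Lemma 2, it suffices to show that $g_k'$ is the cosine transform of a nonnegative measure. This is Askey's theorem [15] in dimension $3$, of which we include a proof.

For $k=2$ and $\xi>0$, integration by parts gives

$$\int_0^1g_2'(\lambda)\cos(\xi\lambda)\,d\lambda=\frac{2\,(2\xi+\xi\cos\xi-3\sin\xi)}{\xi^3}.$$

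This is nonnegative, because $\xi-\frac{3\sin\xi}{2+\cos\xi}$ vanishes at $0$ and has derivative $\big(\frac{1-\cos\xi}{2+\cos\xi}\big)^2$. It is also integrable in $\xi$, so Fourier inversion proves the claim.

For $k\ge3$, the Beta integral gives $(1-|\lambda|)_+^k=3\binom k3\int_0^1(r-|\lambda|)_+^2(1-r)^{k-3}dr$. Therefore

$$g_k'(\lambda)=3\binom k3\int_0^1g_2'(\lambda/r)\,r^2(1-r)^{k-3}\,dr,$$

which is a nonnegative mixture of dilations of $g_2'$.

ii) By i) and splitting the range of $t$, it suffices to prove $\|\kappa_k\|_{\rm m}\le\sqrt8$ on $[-1,0)\times[0,1]$. This is clear for $\kappa_0=1$ and $\kappa_1=t-(1-s)$.

For $k\ge2$, set $p=\frac{|t|s}{|t|+s}$. Then $\frac{s^2}{s-t}=s-p$ and $\frac{t^2}{s-t}=-t-p$, so (3) becomes

$$\kappa_k=t^k-(1-s)t^{k-1}-(1-s)s^{k-1}+(1-s)\,p\,(s^{k-2}-t^{k-2}).$$

The first three terms have norms at most $1$, $1$ and $1/4$. Since $p=\int_0^\infty(|t|e^{-r|t|})(se^{-rs})\,dr$, Lemma 1 gives

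$$\|(1-s)p\|_{\rm m}\le\tfrac12\max_{s\in[0,1]}(1-s)\sqrt s=\tfrac1{3\sqrt3}.$$

The total is at most $\frac94+\frac2{3\sqrt3}<2.64<\sqrt8$. ∎

### A.2 Proof of Theorem 1 and Proposition 1

Define

$$M=L^{1/2}\Pi L^{1/2},\qquad Z=L^{1/2}(I-\Pi)L^{-1/2}\big|_{\mathcal R}=(L-M)L^{-1}\big|_{\mathcal R}.$$

Since $L^{1/2}$ is a bijection of $\mathcal R$, we have $\|Z\|=\epsilon$.

Let $f$ be a filter and $g(\lambda)=\lambda f(\lambda)$. We have $Uf(QLU)Q=f(B)\Pi$. For every $j\ge0$, we also have $L^{1/2}B^j\Pi L^{1/2}=M^{j+1}$. By polynomial interpolation, $L^{1/2}f(B)\Pi L^{1/2}=g(M)$, and therefore

$$L^{1/2}\big(f(L)-f(B)\Pi\big)L^{-1/2}=\big(g(L)-g(M)\big)L^{-1}.$$

Let $z\in\mathcal R$ satisfy $Lz=\lambda z$, and let $F_\mu$ be a spectral projector of $M$. Then

$$F_\mu\big(g(L)-g(M)\big)L^{-1}z=\frac{g(\lambda)-g(\mu)}{\lambda}F_\mu z=g[\mu,\lambda]\,F_\mu Zz .$$

Such vectors $z$ span $\mathcal R$ by Assumption 2. With multipliers taken with respect to $M$ and $L|_{\mathcal R}$, we obtain the identity

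$$
L^{1/2}\big(f(L)-f(B)\Pi\big)L^{-1/2}\big|_{\mathcal R}=g[\cdot,\cdot]\circ Z . \tag{4}
$$

In Prop. 1, $g'(\lambda)=\int\cos(\xi\lambda)\,d\nu(\xi)$, so the claim follows from (4) and Lemmas 1 and 2.

For Thm. 1, take $f(\lambda)=(1+\delta-\lambda)^k$. The norm of the left side of (4) is then $E_k(Q,S_c^{\rm MP})$. Set $s=1+\delta-\lambda$, which is an eigenvalue of $S$ on $\mathcal R$. A nonzero eigenvalue $\mu$ of $M$ is an eigenvalue of $B$, so $t=1+\delta-\mu$ is an eigenvalue of $T$. For $\mu=0$, set $t=1$. From $g[\mu,\lambda]=f(\lambda)+\mu f[\mu,\lambda]$ and (3),

$$g[\mu,\lambda]=\kappa_k(t,s)-\delta\,\mathbf 1_{\mu\ne0}\,h_k(t,s).$$

The last term has multiplier norm at most $k\delta$, since $|t|,|s|\le1$. By Lemma 3, the first has norm at most $1$ in case i) and at most $3$ in case ii). The final equality of the theorem follows from $E_0=\epsilon$. ∎

### A.3 Proof of Proposition 2 and Theorem 2

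*Proof of Prop. 2.* The claim is trivial if $s_{\min}=0$ and $k\ge1$. Otherwise, $S^k$ is a bijection of $\mathcal R$. Choose $x\in\mathcal R$ with $\|x\|_L=1$ such that $S^kx/\|S^kx\|_L$ attains the supremum defining $\epsilon_*$. The $L$-distance from $S^kx$ to $V$ is then $\epsilon_*\|S^kx\|_L\ge\epsilon_*s_{\min}^k$. ∎

We turn to Thm. 2, where the error operator is $S^k-T^kW$. Both terms are $L$-self-adjoint contractions, and both are p.s.d. if $S$ is lazy. Hence

$$
E_k(P_*,S_c^{\rm MP})\le2,\qquad\text{and}\qquad E_k(P_*,S_c^{\rm MP})\le1\ \text{ if $S$ is lazy.} \tag{5}
$$

We may thus assume $\epsilon_*<1$. Set $c=\sqrt{1-\epsilon_*^2}$. We first construct a map close to $W$ that is accurate in several norms at once. This is the only place where $\mathcal R$ must consist of the lowest frequencies.

**Lemma 4.** *There is a linear map $Y:\mathcal R\to V$ such that, for all $x\in\mathcal R$,*

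$$\|(Y-W)x\|_L\le(1-c)\|x\|_L,\qquad \|x-Yx\|^2\le2(1-c)\|x\|^2 .$$

*If $S$ is lazy, then also $\|x-Yx\|_S^2\le2(1-c)\|x\|_S^2$.*

*Proof.* Let $\Pi_{\mathcal R}$ be the orthogonal projector onto $\mathcal R$. It commutes with $L$, so it is also $L$-orthogonal. The operator $H=\Pi_{\mathcal R}W|_{\mathcal R}$ is $L$-self-adjoint and satisfies $\langle x,Hx\rangle_L=\|Wx\|_L^2$. Its spectrum thus lies in $[c^2,1]$. Define

$$Y=c\,WH^{-1}.$$

Then $\|(Y-W)x\|_L=\|(cH^{-1/2}-H^{1/2})x\|_L$. Since $|c/\sigma-\sigma|\le1-c$ for $\sigma\in[c,1]$, the first bound follows.

Next, $\Pi_{\mathcal R}Yx=cx$, so $Yx=cx+r$ with $r\in\mathcal R^\perp$. From $\|Yx\|_L^2=c^2\langle x,H^{-1}x\rangle_L\le\|x\|_L^2$, we get $\|r\|_L^2\le(1-c^2)\|x\|_L^2$.

Let $\omega(\lambda)=1$, or $\omega(\lambda)=1-\lambda$ if $S$ is lazy. In both cases, $\omega(\lambda)/\lambda$ is nonnegative and decreasing on the spectrum of $L$. Let $\rho$ be its value at the largest eigenvalue of $L|_{\mathcal R}$. Then $\omega(L)\preceq\rho L$ on $\mathcal R^\perp$ and $\omega(L)\succeq\rho L$ on $\mathcal R$, so

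$$\|r\|_{\omega(L)}^2\le\rho\|r\|_L^2\le(1-c^2)\rho\|x\|_L^2\le(1-c^2)\|x\|^2_{\omega(L)}.$$

Finally, the decomposition $x-Yx=(1-c)x-r$ is $\omega(L)$-orthogonal, and $(1-c)^2+1-c^2=2(1-c)$. ∎

**Splitting the error.** Fix $x\in\mathcal R$ with $\|x\|_L=1$. Let $x_j=S^jx\in\mathcal R$ and $w=Wx_k-T^kWx\in V$. By $L$-orthogonality,

$$
\|x_k-T^kWx\|_L^2=\|(I-W)x_k\|_L^2+\|w\|_L^2\le\epsilon_*^2\|x_k\|_L^2+\|w\|_L^2 . \tag{6}
$$

The definition of $W$ gives $\Pi L(I-W)=0$, that is, $BW=\Pi L$. Hence $TW=W-\Pi L$ and $WS-TW=(\Pi-W)L$. Telescoping yields

$$
w=\sum_{j=0}^{k-1}T^{k-1-j}(\Pi-W)Lx_j . \tag{7}
$$

**Proof of i) and ii).** Let $F_s$ be the spectral projectors of $S|_{\mathcal R}$. The dissipated energy is

$$\Delta^2=1-\|x_k\|_L^2=\sum_s(1-s^{2k})\|F_sx\|_L^2 .$$

Since $\Pi SY=TY$ and $\Pi S-TW=\Pi-W$, we have on $\mathcal R$

$$\Pi-W=\Pi S(I-Y)+T(Y-W).$$

Inserting this in (7) gives a decomposition $w=w'+w''$.

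To bound $w'$, let $y\in V$. The Cauchy–Schwarz inequality and Lemma 4 give

$$
\begin{aligned}
\langle y,w'\rangle_L&=\sum_{j<k}\big\langle BT^{k-1-j}y,\ (I-Y)Lx_j\big\rangle_S\\
&\le\sqrt{2(1-c)}\,\Big(\sum_{i<k}\|BT^iy\|_S^2\Big)^{1/2}\Big(\sum_{j<k}\|Lx_j\|_S^2\Big)^{1/2}.
\end{aligned}
$$

For $t\in[0,1]$,

$$\sum_{i<k}(1-t)^2t^{2i+1}=\frac t{1+t}(1-t)(1-t^{2k})\le\tfrac12(1-t)(1-t^{2k}).$$

Applied to the eigenvalues of $T$, this bounds the first sum by $\|y\|_L^2/2$. Applied to those of $S$, it bounds the second by $\Delta^2/2$. Thus

$$\|w'\|_L\le\sqrt{(1-c)/2}\;\Delta .$$

To bound $w''$, equip $V$ and $\mathcal R$ with $\langle\cdot,\cdot\rangle_L$, and take multipliers with respect to $T$ and $S|_{\mathcal R}$. Then $w''=T\big(\varphi\circ(Y-W)\big)x$ with $\varphi=(1-s)h_k$. By (3) and Lemma 3 i),

$$\varphi(t,s)=\kappa_k(t,1)-\kappa_k(t,s)=\langle a(t),\,b(1)-b(s)\rangle .$$

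Since $\kappa_k(1,1)=1$, we must have $a(1)=b(1)$. Therefore

$$\|b(1)-b(s)\|^2\le2-2\kappa_k(1,s)=2(1-s^k)\le2(1-s^{2k}).$$

Lemmas 1 and 4 now give $\|w''\|_L\le\sqrt2\,(1-c)\,\Delta$.

Altogether, $\|w\|_L\le\gamma(c)\,\epsilon_*\Delta$, where

$$\gamma(c)=\frac1{\sqrt{2(1+c)}}+\sqrt{\frac{2(1-c)}{1+c}} .$$

As $\|x_k\|_L^2+\Delta^2=1$, inequality (6) yields

$$E_k(P_*,S_c^{\rm MP})\le\max\{1,\gamma(c)\}\,\epsilon_* .$$

The function $\gamma$ is decreasing. If $\epsilon_*\le3/5$, then $c\ge4/5$ and $\gamma(c)\le\frac{\sqrt5+2}{\sqrt{18}}<1$. Together with $E_0=\epsilon_*$, this proves i).

If $\epsilon_*\le4/5$, then $c\ge3/5$ and $\gamma(c)\le\frac{\sqrt5}4+\frac1{\sqrt2}<1.27$. If $\epsilon_*>4/5$, then (5) gives $E_k\le1.25\,\epsilon_*$. This proves ii).

**Proof of iii).** By (5), we may assume $\epsilon_*\le1/3$. This time we insert $\Pi-W=\Pi(I-Y)+(Y-W)$ in (7). By (3) and Lemma 3 ii), both $(1-s)h_k$ and $(1-t)h_k$ have multiplier norm at most $4$. The term involving $Y-W$ therefore has $L$-norm at most $4(1-c)$.

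The $L$-norm of the other term is $\|(\psi\circ\Pi(I-Y))L^{1/2}x\|$, now with Euclidean inner products. Writing $\mu=1-t>0$ and $\lambda=1-s>0$, the kernel is

$$\psi=\sqrt{\mu\lambda}\;h_k=\frac{\sqrt{\mu\lambda}}{\mu+\lambda}\,(\mu h_k+\lambda h_k).$$

The first factor equals $\int_0^\infty(\sqrt\mu e^{-r\mu})(\sqrt\lambda e^{-r\lambda})\,dr$, so its multiplier norm is at most $1/2$. Hence $\|\psi\|_{\rm m}\le4$. Using Lemma 4, $1-c=\epsilon_*^2/(1+c)$ and $1+c\ge1.94$,

$$E_k(P_*,S_c^{\rm MP})\le\epsilon_*+4\sqrt{2(1-c)}+4(1-c)\le(1+4.07+0.69)\,\epsilon_*\le6\,\epsilon_* .$$

**General reductions.** Since $UPx\in V$, we have $Wx-UPx=W(x-UPx)$, whose $L$-norm is at most $\epsilon_P$. As $T$ is an $L$-contraction, the outputs obtained from $P$ and $P_*$ differ by at most $\epsilon_P$ at every depth. ∎

### A.4 Proof of Theorem 3

**Proof of i).** The lower bound is (2) with $m=k$. For the upper bound, all adjoints and operator inequalities refer to $\langle\cdot,\cdot\rangle_L$. The lifted output is $\tilde T^kWx$ with $\tilde T=WSW$. With $Z=WS(I-W)$ and $x_j=S^jx$, telescoping gives

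$$Wx_k-\tilde T^kWx=\sum_{j<k}\tilde T^{k-1-j}Z\,(I-W)x_j .$$

We have $ZZ^*=WS^2W-\tilde T^2\preceq I-\tilde T^2$, hence $\sum_{i<k}\tilde T^iZZ^*\tilde T^i\preceq I$. The row of operators $(\tilde T^{k-1-j}Z)_{j<k}$ is thus a contraction, and

$$\|Wx_k-\tilde T^kWx\|_L^2\le\sum_{j<k}\|(I-W)x_j\|_L^2\le k\,\epsilon_*^2\|x\|_L^2 .$$

Adding the orthogonal part $(I-W)x_k$ proves the bound.

**Proof of ii).** We first show that some connected weighted graph has a combinatorial Laplacian $L_1$ such that the range of $(P-Q)L_1U$ is not contained in $\mathrm{span}(1_n)$.

Suppose not. By continuity in the weights, the inclusion also holds for a single edge $\{i,j\}$. When $i$ and $j$ lie in different blocks, this gives $(P-Q)(e_i-e_j)\in\mathrm{span}(1_n)$. Since $n\ge2$, all columns of $P-Q$ are then equal modulo $1_n$. Their sum is $(P-Q)U1_n=0$, so each of them lies in $\mathrm{span}(1_n)$. This is the excluded case.

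Set $B_Q=QL_1U$ and $B_P=PL_1U$, and choose $y$ with $(B_P-B_Q)y\notin\mathrm{span}(1_n)$. Fix $\tau>0$ small enough that

$$z=U\big(e^{-\tau B_Q}-e^{-\tau B_P}\big)y$$

is not constant. For small $\eta>0$, let

$$L=\tfrac12(I-\Pi)+\eta L_1 .$$

This is the combinatorial Laplacian of a connected weighted graph, and $S=I-L$ is lazy and doubly stochastic. Let $\mathcal R$ be spanned by the first $n$ eigenvectors of $L$. Assumptions 1 and 2 hold. Below, implicit constants do not depend on $\eta$.

*The RSA constant tends to zero.* By the min-max principle, the eigenvalues of $L$ on $\mathcal R$ are $O(\eta)$. For $x\in\mathcal R$, it follows that

$$
\|(I-\Pi)x\|=2\|Lx-\eta L_1x\|=O(\eta)\|x\| . \tag{8}
$$

Since $PU=I_n$, we have $I-UP=(I-UP)(I-\Pi)$. This map vanishes on constants, and $\|x-UPx\|_L=O(\eta)\|x\|$ on $\mathcal R$. For $x\perp1_N$, connectivity gives $\|x\|=O(\eta^{-1/2})\|x\|_L$. Hence $\epsilon_P=O(\sqrt\eta)$.

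*The error does not.* By (8) and $\dim\mathcal R=\dim V$, the orthogonal projection $x$ of $Uy$ onto $\mathcal R$ tends to $Uy$ as $\eta\to0$. Moreover, $\|x\|_L=O(\sqrt\eta)$. Let $x_j=S^jx$ and $k=\lfloor\tau/\eta\rfloor$. From $Q(I-\Pi)=0$ and (8),

$$Qx_{j+1}=Qx_j-\eta QL_1x_j=(I-\eta B_Q)Qx_j+O(\eta^2).$$

The powers $(I-\eta B_Q)^j$ are uniformly bounded for $j\le k$, so the remainders add up to $O(\eta)$. Using (8) again, $S^kx\to Ue^{-\tau B_Q}y$.

On the coarse side, $(I-\Pi)U=0$ gives $PSU=I-\eta B_P$, so $U(PSU)^kPx\to Ue^{-\tau B_P}y$. The error vector therefore tends to $z$, and its $L$-norm is at least $\sqrt\eta\,(\|z\|_{L_1}-o(1))$. Since $\|z\|_{L_1}>0$ and $\|x\|_L=O(\sqrt\eta)$, we conclude that $\liminf_{\eta\to0}E_k(P,PSU)>0$. ∎
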